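# The Cost of Anchoring: Optimal Calibration Rates for Focal Loss with Any Proper Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Focal loss discounts easy examples, and in doing so biases the predicted probabilities. Liang, Zheng, Zhang and Chen correct this by adding a Brier anchor of weight $\lambda$. They show that the bias falls as $O(1/\lambda)$ and, separately, that the anchor's gradient on an example with true-class probability $1-\epsilon$ has order $\epsilon^2$. We determine how far these guarantees can be improved by *any* proper anchor. Our starting point is a pointwise lower bound: worst-case calibration error $\delta$ forces a loss of at least $(\epsilon-\delta)_+^2/(2\delta)$, to leading order, on every easy example. Among anchors bounded by $\epsilon^{1+\beta}$, the optimal calibration error has order $1/\lambda$ for $\beta\le1$. For $\beta>1$ it is asymptotic to

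$$\left(\frac{2(\beta-1)^{\beta-1}}{(\beta+1)^{\beta+1}\,\lambda}\right)^{1/\beta},$$

whatever the focusing parameter and the number of classes $K$. If the objective must also never reward raising a wrong logit, a condition that heavy Brier anchors violate, the optimal rate acquires an additive term of order $(\log K)/\lambda$. Explicit anchors attain all of these rates. The lower bounds assume no differentiability, symmetry or separability.

## 1. Introduction

A classifier whose probabilities feed later decisions should report confidences that match its accuracy. It is also often desirable that training spend little effort on examples that are already classified well. Focal loss (Lin et al., 2017) was designed for the second purpose. Its population minimizer is not the class posterior (Charoenphakdee et al., 2021), which works against the first.

The Focal Calibration Loss (FCL) of Liang et al. (2024) addresses this conflict with an objective of the form

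$$
L_y(q)=\underbrace{-(1-q_y)^\gamma\log q_y}_{\text{focal term } f_y(q)}\;+\;\lambda\,\underbrace{S_y(q)}_{\text{proper anchor}},\tag{1}
$$

with $S_y(q)=\|q-e_y\|_2^2$. They bound the distance from the minimizer to the posterior by $\sqrt{\log K/\lambda}$ in general, and by $O(\sqrt K/\lambda)$ for interior posteriors and large $\lambda$. They also observe that on easy examples the anchor's gradient, of order $\epsilon^2$, overtakes the focal gradient, of order $\epsilon^{1+\gamma}$, whenever $\gamma>1$. That observation plays no role in their calibration analysis.

One might hope that another anchor removes the bias faster, or removes it as fast while keeping the focal decay. We show that neither is possible. The contributions are:

1. **A quadratic floor.** An objective of the form (1) with small calibration error dominates an explicit squared hinge at every easy example (Theorem 5.1). The leading constant is optimal.
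2. **The exact price of focusing.** We find the optimal calibration rate for each decay exponent, and the optimal constant whenever the decay is faster than quadratic (Theorems 5.2 and 5.3). For $\gamma>1$, keeping the focal decay slows the rate from $1/\lambda$ to $\lambda^{-1/\gamma}$.
3. **The price of monotonicity.** An objective that never rewards raising a wrong logit has calibration error at least of order $\min\{1,(\log K)/\lambda\}$ (Theorem 5.4). Without this requirement the optimal rate does not depend on $K$.
4. **A matching monotone anchor.** One explicit anchor meets both lower bounds for all $\lambda\ge1$. Its guarantee also holds for stochastic gradient descent (SGD) in well-specified softmax regression (Theorem 5.5 and its corollaries).

These are worst-case statements about objectives. We make no claim about the ranking of losses on particular deep networks.

## 2. Related work

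**Focal loss and posterior estimation.** Mukhoti et al. (2020) found that focal training often improves calibration in practice. Its population minimizer is analyzed by Charoenphakdee et al. (2021), Komisarenko and Kull (2024), and Shah et al. (2026). The closest work to ours is Liang et al. (2024), which gives upper bounds and a first-order expansion for one fixed anchor. None of these works optimizes over anchors.

**Design of proper scores.** Decision problems induce proper scores (Grünwald and Dawid, 2004), and binary proper scores are mixtures of threshold decisions (Schervish, 1989). Buja et al. (2005) tailor the mixing weights to emphasize chosen probability ranges. Hartline et al. (2020) optimize bounded scores to encourage effort, and Bao and Takatsu (2024) limit how well a proper regret can control estimation error. Our constructions use the mixture principle. They build on the reject option of Chow (1970) and on Good's pseudospherical score (see Gneiting and Raftery, 2007).

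**Elicitation with competing incentives.** The focal term can be viewed as a forecaster's outside incentive to misreport. Boutilier (2012) bounds misreporting through the curvature of the score. Wüthrich et al. (2023) prove budget-dependent lower bounds for incentives tied to a downstream decision, and Oesterheld et al. (2023) prove impossibility results for performative forecasts. In our problem the incentive is fixed and fully known to the designer, and the constraints concern easy examples and logit monotonicity.

**Monotone multiclass losses.** Losses that decrease in every relative margin are studied by Wang and Scott (2024). The strict form of this property is among the assumptions under which Ravi et al. (2024) analyze gradient descent on separable data. We quantify what the property costs in calibration.

## 3. Preliminaries

**Setting.** Fix $\gamma>0$ and let $K\ge2$. Predictions $q=\operatorname{softmax}(z)$ and posteriors $\eta$ range over the interior of the probability simplex. Write $\hat y(q)$ for the top class, with ties broken by a fixed rule, and put $\epsilon(q)=1-\max_kq_k$.

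**Anchors.** An *anchor* is a continuous map $q\mapsto S(q)\in[0,\infty)^K$ that is proper, meaning that

$$\operatorname{Reg}_S(\eta,q):=\langle\eta,S(q)-S(\eta)\rangle\ge0\qquad\text{for all }\eta,q.$$

For $L=f+\lambda S$, the conditional risk $\langle\eta,L(q)\rangle$ diverges at the boundary, so it has a minimizer.

**Calibration.** Taking suprema over all $\eta$ and all corresponding minimizers $q$, define

$$\operatorname{Cal}(L)=\sup\bigl|\eta_{\hat y(q)}-q_{\hat y(q)}\bigr|,\qquad \operatorname{Dist}(L)=\sup\|q-\eta\|_2 .$$

Then $\operatorname{Cal}\le\operatorname{Dist}$. The first quantity equals the worst case, over data distributions, of the top-label error $\mathrm{Cal}_2$ of the Bayes predictor studied by Liang et al. One inequality is Jensen's, and the other follows from distributions with a single input.

**The focal weight.** Let $\phi(u)=-(1-u)^\gamma\log u$ and $\Phi_\eta(q)=\sum_k\eta_k\phi(q_k)$. Put

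$$w(u)=-u\phi'(u)=(1-u)^\gamma+\gamma u(1-u)^{\gamma-1}\log(1/u).$$

As $u\to0$, we have $w(u)=1+\gamma u\log(1/u)+O(u)$ and $w(1-u)\sim(1+\gamma)u^\gamma$. Hence $W=\sup w$ lies in $[1,\infty)$, the constant $B=\sup_u|w(u)-1|/\sqrt u$ is finite, and

$$\rho(x):=B\sqrt x+\sup_{0<u\le x}w(1-u)\longrightarrow0\qquad(x\to0).$$

Fix a positive $\epsilon_0<2^{-\gamma}/(4W)$ such that $w\ge1$ on $(0,\epsilon_0]$ and $w\le\frac14$ on $[1-\epsilon_0,1)$. All of these depend on $\gamma$ alone. The constants $c,C$, and those implied by $\asymp$, depend only on $\gamma$ and the exponent $\beta$ introduced next.

## 4. Anchored focal objectives

### 4.1 Design constraints

**Focusing.** For $\beta\ge0$, let $\mathcal A_\beta$ be the set of anchors satisfying

$$S_y(q)\le(1-q_y)^{1+\beta}\qquad\text{for all }q,y.$$

This condition fixes both the scale of the anchor and its decay on easy examples. For a loss vanishing at the correct vertex, a true-logit gradient of order $\epsilon^{1+\beta}$ integrates to a loss of that order, because $d\epsilon/dz_y=-\epsilon(1-\epsilon)$. Half the Brier score belongs to $\mathcal A_1$, and matching the focal decay corresponds to $\beta=\gamma$.

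**Monotonicity.** A loss is *monotone* if $L_y(\operatorname{softmax}z)$ is nondecreasing in $z_k$ for every $k\ne y$. Cross-entropy and focal loss are monotone. For FCL,

$$\frac{\partial L_y}{\partial z_k}=q_k\Bigl[w(q_y)+2\lambda\bigl(q_k+q_y-\|q\|_2^2\bigr)\Bigr]\qquad(k\neq y).$$

The bracket tends to $1-2\lambda$ as $q$ concentrates on a third class. So FCL is not monotone when $K\ge3$ and $\lambda>\frac12$.

The quantity we study is

$$\mathcal E_\beta(K,\lambda)=\inf_{S\in\mathcal A_\beta}\operatorname{Cal}(f+\lambda S).$$

We write $\mathcal E^{\mathrm{mon}}_\beta(K,\lambda)$ when the infimum is restricted to those $S$ for which $f+\lambda S$ is monotone. In both cases the anchor may be tuned to $\gamma$, $K$ and $\lambda$.

### 4.2 Two anchors

In any decision problem, the cost of an action that is optimal under $q$ is a proper score. Nonnegative mixtures of proper scores are proper. We use these two facts to build anchors for $\beta\ge1$.

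**A truncated quadratic anchor.** For $t\in[0,\frac14]$, allow two kinds of action: report a distribution $p$ at cost $\frac12\|p-e_y\|_2^2$, or declare a class $j$ at cost $(1-t)\mathbb 1\{y\ne j\}$. Put

$$\sigma(q)=\frac{\|q-e_{\hat y(q)}\|_2^2}{2\epsilon(q)}\in\bigl[\tfrac12\epsilon(q),\,\epsilon(q)\bigr].$$

Under $q$, the best report has expected cost $(1-\sigma)\epsilon$ and the best declaration has expected cost $(1-t)\epsilon$. The induced score is

$$Q^t_y(q)=\begin{cases}\frac12\|q-e_y\|_2^2,&t\le\sigma(q),\\ (1-t)\,\mathbb 1\{y\ne\hat y(q)\},&t>\sigma(q).\end{cases}$$

Define $Q=\int Q^t\,d\mu(t)$, where $\mu$ is the measure on $[0,\frac14]$ with $\mu[0,t]=t^{\beta-1}/4$. For $\beta=1$, $\mu$ is an atom at zero and $Q$ is a multiple of the Brier score.

**A capped pseudospherical anchor.** Let

$$\alpha=\frac1{2+\log K},\qquad\kappa=\frac\alpha{1+\alpha},\qquad b=\frac{\beta-\alpha}{1+\alpha},\qquad \pi_k=\frac{q_k^{1+\alpha}}{\sum_jq_j^{1+\alpha}} .$$

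For $t\in(0,\frac14]$, set $\pi^t=\pi$ if $\max_k\pi_k\le1-t$. Otherwise obtain $\pi^t$ by lowering the top coordinate to $1-t$ and rescaling the others to have total $t$. Define

$$M^t_y(q)=\frac{(1-t)^\kappa-(\pi^t_y)^\kappa}{\kappa},\qquad M=\frac1{2e^{1+\beta}}\int M^t\,d\mu'(t),$$

where $\mu'$ is the measure on $(0,\frac14]$ with $\mu'(0,t]=\min\{t^b,\kappa\}$.

**Proposition 4.1 (Admissibility).** *Both $Q$ and $M$ belong to $\mathcal A_\beta$. The anchor $M$ is monotone and continuously differentiable in the logits, with $\|\nabla_zM_y\|_2\le\sqrt2$.*

## 5. Theoretical analysis

We ask what an anchor must cost in order to deliver a given calibration error. Core Result 1 gives the cost on a single easy example. Core Result 2 turns this into optimal rates and constants. Core Result 3 identifies a further cost, growing with $K$, for monotone objectives. The proofs are in the Supplement.

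### 5.1 Core Result 1: calibration forces a quadratic loss on easy examples

**Theorem 5.1 (Quadratic floor).** *Let $L=f+\lambda S$ for any anchor $S$, and suppose $\operatorname{Cal}(L)\le\delta$ with $\delta>0$. For every $q$ and $y$ with $\epsilon:=1-q_y\in(\delta,\epsilon_0]$,*

$$L_y(q)\;\ge\;\frac{(\epsilon-\delta)^2-4\rho(\epsilon)\,\epsilon^2}{2\delta}.$$

The bound holds however the mass $\epsilon$ is divided among the wrong classes, and it does not involve $K$. In particular, an anchor can switch off only on examples whose difficulty $\epsilon$ is at most about $\delta$.

The reason is that, near a vertex, the focal term rewards under-confidence. An input whose posterior is slightly more than $\delta$ closer to the vertex than $q$ must be deterred from reporting $q$. Properness implies that the deterrent has to be charged on the correct label. These charges accumulate between $q$ and the vertex.

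### 5.2 Core Result 2: the optimal trade-off between focusing and calibration

**Theorem 5.2 (Optimal rate).** *For $\beta\ge0$, $K\ge2$ and $\lambda\ge1$,*

$$\mathcal E_\beta(K,\lambda)\asymp\lambda^{-1/\max\{1,\beta\}}.$$

*The same holds with $\operatorname{Dist}$ in place of $\operatorname{Cal}$. The anchor $Q$ with exponent $\max\{1,\beta\}$ attains the rate.*

The Brier anchor therefore sits at the corner of the trade-off. Slower decay does not improve the rate $1/\lambda$, and every faster power of $\epsilon$ loses it. Beyond the corner we can identify the constant.

**Theorem 5.3 (Exact constant).** *For $\beta>1$, uniformly in $K\ge2$,*

$$\lim_{\lambda\to\infty}\lambda^{1/\beta}\,\mathcal E_\beta(K,\lambda)=c_\beta:=\left(\frac{2(\beta-1)^{\beta-1}}{(\beta+1)^{\beta+1}}\right)^{1/\beta}.$$

The value $\delta=c_\beta\lambda^{-1/\beta}$ is the one at which the allowance $\lambda\epsilon^{1+\beta}$ is tangent to the floor $(\epsilon-\delta)^2/(2\delta)$. It does not depend on $\gamma$. The theorem also shows that the factor $\frac12$ in the floor cannot be increased.

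For example, Liang et al. use $\gamma=4$ in several experiments. The best anchor that preserves this focal decay has calibration error asymptotic to $c_4\lambda^{-1/4}$, where $c_4\approx0.36$. Halving the error then requires sixteen times the weight.

### 5.3 Core Result 3: monotonicity costs a factor $\log K$

**Theorem 5.4 (Lower bound for monotone objectives).** *Let $S$ be an anchor whose coordinates are at most $1$ at the uniform prediction. If $f+\lambda S$ is monotone, then*

$$\operatorname{Cal}(f+\lambda S)\ge c\,\frac{\log K}{\lambda+\log K},$$

*where $c>0$ depends only on $\gamma$.*

Here $S$ may be unbounded, and only the sum needs to be monotone. The proof considers one dominant class facing $1,2,4,\dots$ equally likely rivals. At each stage, calibration error $\delta$ forces a rival's loss to rise by order $1/\delta$ as the dominant logit grows. Doubling the number of rivals resets the confidence, and monotonicity prevents the loss from falling back.

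For the upper bound, write $\operatorname{TV}(q,\eta)=\frac12\|q-\eta\|_1$.

**Theorem 5.5 (Gradient inequality for the capped anchor).** *Let $\beta\ge1$, $\lambda>0$ and $L=f+\lambda M$. For all $q$ and $\eta$,*

$$\Bigl\langle\sum_y\eta_y\nabla_zL_y(q),\;\log q-\log\eta\Bigr\rangle\;\ge\;\operatorname{TV}(q,\eta)-C\Bigl(\lambda^{-1/\beta}+\frac{\log K}{\lambda}\Bigr).$$

The left side vanishes at a minimizer, and $\|q-\eta\|_2\le2\operatorname{TV}(q,\eta)$. Together with Theorems 5.2 and 5.4, and the inclusion $\mathcal A_1\subset\mathcal A_\beta$ for $\beta<1$, this gives the optimal monotone rate.

**Corollary 5.6 (Optimal monotone rate).** *For $\beta\ge0$, $K\ge2$ and $\lambda\ge1$,*

$$\mathcal E^{\mathrm{mon}}_\beta(K,\lambda)\asymp\min\Bigl\{1,\;\lambda^{-1/\max\{1,\beta\}}+\frac{\log K}\lambda\Bigr\}.$$

*The same rate holds for posterior distortion in every $\ell_p$ norm, $1\le p\le\infty$.*

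Since Theorem 5.5 holds at every $q$, it also applies during training.

**Corollary 5.7 (SGD).** *Suppose $\eta(x)=\operatorname{softmax}(\Theta^*x)$ and $\|X\|_2\le1$. Run SGD on $f+\lambda M$ from any $\Theta_0$, with step size $\tau$ and independent samples. Then, for a fresh input $X$,*

$$\frac1n\sum_{i<n}\mathbb E\operatorname{TV}\bigl(\operatorname{softmax}(\Theta_iX),\eta(X)\bigr)\le C\Bigl(\lambda^{-1/\beta}+\frac{\log K}\lambda\Bigr)+\frac{\|\Theta_0-\Theta^*\|_F^2}{2\tau n}+\tau(W+\lambda)^2 .$$

### 5.4 New results and borrowed tools

*Prior work.* The anchored objective, its gradient exponents and the comparison with the feasible point $q=\eta$ are due to Liang et al. Proper scores induced by decisions are classical, as is the fact that moving toward the truth cannot increase a proper risk. Taking an exponent within about $1/\log K$ of one is familiar from $p$-norm algorithms (Gentile, 2003). The distance potential used for Corollary 5.7 is standard; see, for example, Kakade et al. (2011).

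*This paper.* To our knowledge, the lower bounds over all anchors, the constant $c_\beta$, the $\log K$ separation, and the anchors attaining the resulting trade-offs are new.

## 6. Limitations

Properness of the anchor is essential. The bounded improper term $-\log q_y-\phi(q_y)$ removes all bias, simply by turning the objective back into cross-entropy. We do not determine the exact constants for $\beta\le1$ or for monotone objectives, and we have not optimized the dependence of the other constants on $\gamma$. Theorem 5.3 concerns top-label error, and its optimal anchor depends on $\lambda$, whereas $Q$ and $M$ do not. Corollary 5.7 requires a well-specified linear model.

## 7. Conclusion

The quadratic decay and the $1/\lambda$ calibration rate of FCL constrain each other. No bounded proper anchor improves the rate, and improving the decay to $\epsilon^{1+\beta}$ slows the rate to exactly $c_\beta\lambda^{-1/\beta}$. A rate free of $K$ is possible only if the objective sometimes rewards a wrong logit. The capped pseudospherical anchor avoids that behavior at the smallest possible cost, up to constants.

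## Supplement: proofs

### S1. Basic inequalities

The function $\phi$ is convex. Indeed,

$$\phi''(u)=\frac{(1-u)^\gamma}{u^2}+\frac{2\gamma(1-u)^{\gamma-1}}u+\gamma(\gamma-1)(1-u)^{\gamma-2}\log\frac1u,$$

and the last term is at least $-\gamma(1-u)^{\gamma-1}/u$ because $\log(1/u)\le(1-u)/u$. With $v=q-\eta$, convexity gives

$$\sum_k\frac{\eta_k}{q_k}w(q_k)v_k\;\le\;\Phi_\eta(\eta)-\Phi_\eta(q)\;\le\;\sum_kw(\eta_k)v_k.\tag{2}$$

**Lemma S1.** *Let $S$ be an anchor.*

*(a) If $q'=(1-t)q+t\eta$ with $0<t\le1$, then $\langle\eta,S(q')\rangle\le\langle\eta,S(q)\rangle$.*

*(b) If $q$ minimizes the risk of $f+\lambda S$ at $\eta$, then $\lambda\operatorname{Reg}_S(\eta,q)\le B\|v\|_2$.*

*(c) If in addition $\eta_y\ge1-\epsilon_0$, then $q_y>\frac12$.*

*Proof.* (a) Let $U=S(q')-S(q)$. Properness gives $\langle q',U\rangle\le0\le\langle q,U\rangle$, so $\langle\eta,U\rangle\le0$.

(b) Compare $q$ with $\eta$, and use (2) and $\sum_kv_k=0$:

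$$\lambda\operatorname{Reg}_S(\eta,q)\le\sum_k(w(\eta_k)-1)v_k\le B\sum_k\sqrt{\eta_k}\,|v_k|\le B\|v\|_2 .$$

(c) By (a), moving from $q$ toward $\eta$ cannot decrease $\Phi_\eta$. Hence $\sum_k(\eta_k/q_k)w(q_k)v_k\ge0$. Since $v_k/q_k\le1$, the terms with $k\ne y$ total at most $W\epsilon_0<2^{-\gamma}/4$. If $q_y\le\frac12$, then $w(q_y)\ge2^{-\gamma}$ and $v_y\le-\frac14$, so the remaining term is at most $-2^{-\gamma}/4$. This is a contradiction. ∎

### S2. Proof of Proposition 4.1

**The anchor $Q$.** It is proper by construction. It is continuous because $\sigma$ is continuous and positive, $\mu$ has no atom at any $t>0$, and declarations occur only where $\epsilon(q)<\frac12$.

If $y=\hat y(q)$, only $t\le\sigma\le\epsilon$ contributes, so $Q_y\le\frac14\epsilon^{\beta-1}\epsilon^2$. Otherwise $q_y\le\frac12$, and $Q^t_y\le1$ gives $Q_y\le4^{-\beta}\le(1-q_y)^{1+\beta}$.

**The anchor $M$.** Consider maximizing the concave function $\sum_kq_kp_k^\kappa$ over distributions with $\max_kp_k\le1-t$. At $p=\pi^t$, the quantity $q_kp_k^{\kappa-1}$ is constant over the uncapped coordinates and is at least that constant at a capped one. Thus $\pi^t$ is a maximizer and $M^t$ is proper. Also $0\le M^t_y\le1/\kappa$.

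Put $s=1-\max_k\pi_k$. When $t<s$, the identity $\pi=\operatorname{softmax}((1+\alpha)z)$ gives

$$\nabla_zM^t_y=(1+\alpha)\,\pi_y^\kappa\,(\pi-e_y).\tag{3}$$

When $t>s$, the loss of the top class is zero. For the other classes, (3) holds with an extra factor $t^\kappa$ and with $\pi$ conditioned on those classes. Each $M^t$ is continuous, so these formulas show that it is monotone and $\frac32\sqrt2$-Lipschitz in $z$. The measure $\mu'$ has no atoms and has mass at most $\kappa\le\frac13$. Dominated convergence now gives continuous differentiability and the gradient bound.

Since $K^\alpha\le e$, any set $A$ of classes with total mass $m$ satisfies

$$\frac{m^{1+\alpha}}e\le\sum_{k\in A}q_k^{1+\alpha}\le m^{1+\alpha},\qquad\sum_{k\in A}q_k^{1-\alpha}\le e\,m^{1-\alpha}.\tag{4}$$

In particular,

$$\epsilon(q)^{1+\alpha}/e\le s\le e\,\epsilon(q)^{1+\alpha}.\tag{5}$$

Suppose $q_y>\frac12$. Then $\pi_y\ge q_y$, so $s<\frac12$. Only $t<s$ contributes, and there $M_y^t\le-\log\pi_y\le2s$. As $(1+\alpha)(1+b)=1+\beta$,

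$$\int M_y^t\,d\mu'\le2s^{1+b}\le2e^{1+\beta}(1-q_y)^{1+\beta}.$$

If $q_y\le\frac12$, the integral is at most $1\le2^{1+\beta}(1-q_y)^{1+\beta}$. Hence $M\in\mathcal A_\beta$. ∎

### S3. Proof of Theorem 5.1

Define the potential

$$P(p)=\sum_k\int_0^{p_k}w(u)\,du-\int_0^1w(u)\,du .$$

If $x=1-p_y$, then $P(p)=\sum_{k\ne y}\int_0^{p_k}w-\int_{1-x}^1w$. Therefore

$$|P(p)-x|\le x\rho(x).\tag{6}$$

For any $p,p'$, properness of the anchor gives

$$\langle p,L(p')-L(p)\rangle\ge\sum_k\int_{p'_k}^{p_k}\frac{p_k}u\,w(u)\,du\ge P(p)-P(p').\tag{7}$$

The last inequality holds term by term, for either order of $p_k$ and $p'_k$.

Fix $h\in(\delta,\epsilon)$. We construct a sequence $p^0=q,p^1,\dots$ and write $x_i=1-p^i_y$. While $x_i>h$, set

$$\eta^i=\frac h{x_i}\,e_y+\Bigl(1-\frac h{x_i}\Bigr)p^i,$$

and let $p^{i+1}$ minimize the risk at $\eta^i$. This posterior is interior, and $1-\eta^i_y=x_i-h\le\epsilon_0$. By Lemma S1(c), the top class of $p^{i+1}$ is $y$. The calibration hypothesis then gives $x_{i+1}\le x_i-(h-\delta)$. So the sequence stops at some $x_n\le h$.

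Optimality of $p^{i+1}$ says that $\langle\eta^i,L(p^i)-L(p^{i+1})\rangle\ge0$. Expanding $\eta^i$ and applying (7),

$$L_y(p^i)-L_y(p^{i+1})\ge a_i\bigl(P(p^i)-P(p^{i+1})\bigr),\qquad a_i=\frac{x_i}h-1 .$$

Write $P(p^i)=x_i+E_i$, so that $|E_i|\le\epsilon\rho(\epsilon)$ by (6). The $a_i$ are positive and decreasing for $i<n$. Comparison with an integral gives

$$\sum_{i<n}a_i(x_i-x_{i+1})\ge\int_h^\epsilon\Bigl(\frac xh-1\Bigr)dx=\frac{(\epsilon-h)^2}{2h}.$$

Summation by parts gives

$$\sum_{i<n}a_i(E_i-E_{i+1})\ge-2a_0\max_i|E_i|\ge-\frac{2\epsilon^2\rho(\epsilon)}h .$$

Add these bounds, use $L_y(p^n)\ge0$, and let $h\downarrow\delta$. ∎

### S4. Proof of Theorem 5.2

**Lower bound.** Choose $\epsilon_1\le\epsilon_0$ with $\rho(\epsilon_1)\le\frac1{64}$ and with $\phi(1-\epsilon)\le\epsilon/16$ for $\epsilon\le\epsilon_1$. Suppose $S\in\mathcal A_\beta$ and $\operatorname{Cal}(f+\lambda S)\le\delta$. We may assume $0<2\delta\le\epsilon_1$. For $1-q_y=\epsilon\in[2\delta,\epsilon_1]$, Theorem 5.1 yields

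$$\lambda\epsilon^{1+\beta}\ge\lambda S_y(q)\ge\frac{3\epsilon^2}{32\delta}-\frac\epsilon{16}\ge\frac{\epsilon^2}{16\delta}.$$

Taking $\epsilon=\epsilon_1$ gives $\delta\ge c/\lambda$. For $\beta\ge1$, taking $\epsilon=2\delta$ gives $\delta\ge c\lambda^{-1/\beta}$.

**Upper bound.** Since $\mathcal A_1\subset\mathcal A_\beta$ for $\beta<1$, assume $\beta\ge1$. We claim that, with $v=q-\eta$,

$$\operatorname{Reg}_Q(\eta,q)\ge c\,\max\{\epsilon(q),\|v\|_2\}^{\beta-1}\,\|v\|_2^2.\tag{8}$$

Take any $t\le\frac18\max\{\epsilon(q),\|v\|_2\}$; this threshold is below $\frac14$. The optimal risk of $Q^t$ at $\eta$ is at most $\frac12(1-\|\eta\|_2^2)$. So if $t\le\sigma(q)$, the regret of $Q^t$ is at least $\frac12\|v\|_2^2$.

If $t>\sigma(q)\ge\epsilon(q)/2$, then necessarily $t\le\|v\|_2/8$. Put $j=\hat y(q)$ and $a=\|\eta-e_j\|_2$. Since $\|q-e_j\|_2\le2\sigma<2t$, we have $a\ge\frac34\|v\|_2$. The regret is at least

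$$(1-t)(1-\eta_j)-\tfrac12(1-\|\eta\|_2^2)=\tfrac12a^2-t(1-\eta_j)\ge a\bigl(\tfrac a2-t\bigr)\ge\tfrac3{16}\|v\|_2^2 .$$

Integrating over these $t$ proves (8). At a minimizer, (8) and Lemma S1(b) give $c\lambda\|v\|_2^\beta\le B$. ∎

### S5. Proof of Theorem 5.3

Differentiation shows that

$$\max_{r>1}\frac{(r-1)^2}{2r^{1+\beta}}=c_\beta^\beta,\qquad\text{attained at }r_*=\frac{\beta+1}{\beta-1}.\tag{9}$$

**Lower bound.** Fix $a>0$, and suppose some $S\in\mathcal A_\beta$ has $\operatorname{Cal}(f+\lambda S)\le\delta:=a\lambda^{-1/\beta}$. For large $\lambda$, apply Theorem 5.1 at $\epsilon=r_*\delta$ and divide by $\delta$:

$$a^\beta r_*^{1+\beta}\ge\frac{(r_*-1)^2}2-2r_*^2\rho(r_*\delta)-\frac{\phi(1-r_*\delta)}\delta .$$

The last two terms tend to zero, independently of $K$ and $S$. By (9), $a<c_\beta$ is impossible for large $\lambda$.

**Upper bound.** Fix $\theta\in(0,1)$ and $x_0\in(0,\epsilon_0]$. Set

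$$\delta=c_\beta\bigl((1-\theta)\lambda\bigr)^{-1/\beta},\qquad\omega(t)=\Bigl(\frac1\delta-\frac1t\Bigr)_+ .$$

Let $T^t_y(q)$ equal $\mathbb 1\{y\ne\hat y(q)\}$ if $\epsilon(q)<t$, and $t$ otherwise. This is the proper score induced by classification with rejection cost $t$. The mixture $T=\int_0^{x_0}T^t\omega(t)\,dt$ is an anchor.

For $y=\hat y(q)$, (9) gives

$$T_y(q)\le\int_0^{\epsilon(q)} t\,\omega(t)\,dt=\frac{(\epsilon(q)-\delta)_+^2}{2\delta}\le(1-\theta)\lambda\,(1-q_y)^{1+\beta}.$$

For other $y$ we have $1-q_y\ge\frac12$ and $T_y\le1/\delta=o(\lambda)$, so the same final bound holds for large $\lambda$. Hence $S=T/\lambda+\theta Q$ belongs to $\mathcal A_\beta$.

Let $q$ minimize the risk of $f+T+\theta\lambda Q$ at $\eta$. Put $j=\hat y(q)$, $x=1-q_j$ and $d=\eta_j-q_j$. By (8) and Lemma S1(b),

$$\max\{x,\|v\|_2\}^{\beta-1}\|v\|_2\le\frac C{\theta\lambda}.$$

Thus $\|v\|_2\le C_\theta\delta$, with $C_\theta$ independent of $x_0$, $K$ and $\lambda$. If $x\ge x_0$, the same inequality gives $|d|=O(1/\lambda)=o(\delta)$.

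Suppose $x<x_0$. Near $q$, the risk of $T$ is $\int_0^xt\,\omega(t)\,dt+(1-\eta_j)\int_x^{x_0}\omega(t)\,dt$. Its derivative in the direction $\eta-q$ is $-\omega(x)d^2$. By Lemma S1(a), the risk of $Q$ does not increase in that direction. Minimality therefore implies

$$\omega(x)d^2\le\sum_k\frac{\eta_k}{q_k}w(q_k)v_k=\sum_kw(q_k)v_k-\sum_kw(q_k)\frac{v_k^2}{q_k}.$$

Since $\sum_{k\ne j}v_k=d$, the first sum on the right is at most

$$d+B\sqrt x\,\|v\|_2+w(1-x)|d|\le d+\rho(x_0)\|v\|_2 .$$

The second sum is at least $d^2/x$, by Cauchy–Schwarz and because $w(q_k)\ge1$ for $k\ne j$. Using $\omega(x)+1/x\ge1/\delta$, we obtain

$$(d/\delta)^2\le d/\delta+C_\theta\rho(x_0),\qquad\text{so}\qquad|d|\le\bigl(1+C_\theta\rho(x_0)\bigr)\delta .$$

All estimates are uniform in $K$ and $\eta$. Let $\lambda\to\infty$, then $x_0\to0$, then $\theta\to0$. ∎

### S6. Proof of Theorem 5.4

Let $L=f+\lambda S$ and suppose $\operatorname{Cal}(L)\le\delta$ with $\delta>0$. Put $x_-=\epsilon_0/3$ and $x_+=\epsilon_0/2\le\frac18$. We may assume $12W\delta\le x_+-x_-$, since otherwise $\delta$ exceeds a constant.

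For a nonempty $D\subset\{2,\dots,K\}$, let $Z=\{2,\dots,K\}\setminus D$ and let $\nu_D$ be uniform on $D$. For $x\in[x_-,x_+]$ define

$$\xi=\frac{e_1+\zeta\mathbf 1_Z}{1+\zeta|Z|},\qquad q^{D,x}=(1-x)\xi+x\nu_D .$$

Here $\zeta>0$ is so small that $\zeta K\le\min\{\delta,\,x_-,\,1/(24W)\}$ and $B\sqrt\zeta\le\delta$. At these points, class 1 has probability at least $1-\epsilon_0$. The weight $w$ is at most $\frac14$ on class 1, at least $1$ on $D$, and at most $1+\delta$ on $Z$.

**Step 1: the cost of one stage.** We show that

$$\bigl\langle\nu_D,\;L(q^{D,x_-})-L(q^{D,x_+})\bigr\rangle\ge c/\delta.\tag{10}$$

Take $\eta=q^{D,x}$ and $p=q^{D,x+h}$, where $x_-\le x<x+h\le x_+$ and $h\ge12W\delta$. Let $q^*=\eta+v$ be a minimizer at $\eta$. By Lemma S1(c), its top class is 1, so $|v_1|\le\delta$.

Write $w_D,w_Z$ for the common values of $w(\eta_k)$ on $D$ and $Z$, and put $V=\sum_{k\in Z}v_k\in[-\delta,1]$. The upper bound in (2) gives

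$$\Phi_\eta(\eta)-\Phi_\eta(q^*)\le(w(\eta_1)-w_D)v_1+(w_Z-w_D)V\le2W\delta .$$

Indeed, the term containing $V$ is at most $\delta$ if $V\ge0$, is at most $W\delta$ if $V<0$, and is absent if $Z$ is empty. The lower bound in (2) gives

$$\Phi_\eta(\eta)-\Phi_\eta(p)\ge\frac{x}{x+h}\,h-\frac{1-x}{1-x-h}\,h\sum_k\xi_kw(p_k)\ge\frac23h-\frac87\cdot\frac7{24}h=\frac h3 .$$

The total risk at $p$ is at least that at $q^*$, and the anchor risk at $q^*$ is at least that at $\eta$. Consequently

$$\lambda\langle\eta,S(p)-S(\eta)\rangle\ge h/3-2W\delta\ge h/6 .$$

Now $(1-x)p=(1-x-h)\eta+h\nu_D$, and properness gives $\langle p,S(p)-S(\eta)\rangle\le0$. Hence

$$\lambda\langle\nu_D,S(\eta)-S(p)\rangle\ge\frac{1-x-h}6\ge\frac17 .$$

Divide $[x_-,x_+]$ into $\lfloor(x_+-x_-)/(12W\delta)\rfloor$ equal steps and sum. This proves (10) for the anchor term. The focal term contributes nonnegatively, because $\phi$ is decreasing.

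**Step 2: joining the stages.** Order $\{2,\dots,K\}$ uniformly at random. Let $y$ be the first class, and let $D_i$ consist of the first $2^i$ classes, for

$$0\le i<J:=\lfloor\log_2(K-1)\rfloor+1 .$$

Note that $J\ge\log_2K$. Rescale $q^{D_i,x}$ so that the classes of $D_i$ have weight one. Class 1 then has weight

$$g_i(x)=\frac{1-x}x\cdot\frac{2^i}{1+\zeta(K-1-2^i)},$$

and each remaining class has weight $\zeta g_i(x)\le\zeta K/x_-\le1$.

Since $\frac{x_+(1-x_-)}{x_-(1-x_+)}\le\frac{12}7<2$, we have $g_{i+1}(x_+)\ge g_i(x_-)$. Passing from $q^{D_i,x_-}$ to $q^{D_{i+1},x_+}$ therefore fixes the logit of $y$ and lowers no other logit. By monotonicity, $L_y$ does not decrease. Telescoping and using $L_y\ge0$,

$$L_y(q^{D_{J-1},x_-})\ge\sum_{i<J}\bigl[L_y(q^{D_i,x_-})-L_y(q^{D_i,x_+})\bigr].$$

Given $D_i$, the class $y$ is uniform on $D_i$. By (10), the right side has expectation at least $cJ/\delta$.

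For the left side, let $q=q^{D,x_-}$ and let $u$ be the uniform prediction. Nonnegativity and properness give

$$x_-\langle\nu_D,S(q)\rangle\le\langle q,S(q)\rangle\le\langle q,S(u)\rangle\le1 .$$

Also $f_y(q)\le\log(K/x_-)$ for $y\in D$. Thus $cJ/\delta\le\lambda/x_-+\log(K/x_-)$, which is the claim. ∎

### S7. Proof of Theorem 5.5 and Corollary 5.7

Put $r_k=\eta_k/q_k$ and $R=\max\{1/\epsilon_0,e^{W+1}\}$. Write $\epsilon=\epsilon(q)$ and

$$\Delta=\operatorname{TV}(q,\eta),\qquad\Delta_1=\sum_{k:\,1<r_k\le R}(\eta_k-q_k).$$

The top class contributes at most $\epsilon$ to $\Delta_1$, and the others contribute at most $(R-1)\epsilon$. So $\Delta_1\le R\epsilon$. Denote the inner product in the theorem by $\Gamma_f+\lambda\Gamma_M$.

**The focal term.** Since $\nabla_zf_y=w(q_y)(q-e_y)$,

$$\Gamma_f=\sum_y\eta_yw(q_y)\bigl(\mathrm{KL}(q\|\eta)+\log r_y\bigr)\ge\sum_yw(q_y)\,\eta_y\log r_y .$$

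The terms with $r_y<1$ total at least $-W\Delta$, because $\eta_y\log r_y\ge\eta_y-q_y$. If $r_y>R$, then $q_y<\epsilon_0$, and the term is at least $(W+1)(\eta_y-q_y)$. The other terms are nonnegative. Hence

$$\Gamma_f\ge-W\Delta+(W+1)(\Delta-\Delta_1)=\Delta-(W+1)\Delta_1.\tag{11}$$

**The anchor.** Let $N=\|q\|_{1+\alpha}\le1$, so that $\eta_y\pi_y^\kappa=Nr_y\pi_y$. By (3), each component $M^t$ with $t<s$ contributes

$$(1+\alpha)N\operatorname{Cov}_\pi(r,\log r)\ge I:=\sum_{j<k}(q_jq_k)^{1+\alpha}(r_j-r_k)(\log r_j-\log r_k).$$

Each component with $t>s$ contributes a positive multiple of the corresponding covariance over the non-top classes, which is nonnegative.

Let $\bar r_k=\min\{r_k,R\}$. Then $(r_j-r_k)(\log r_j-\log r_k)\ge(\bar r_j-\bar r_k)^2/R$. Since $\sum_jq_j\bar r_j\le1$, Jensen's inequality gives

$$\sum_{j<k}q_jq_k|\bar r_j-\bar r_k|=\sum_kq_k\sum_jq_j(\bar r_k-\bar r_j)_+\ge\sum_kq_k(\bar r_k-1)_+\ge\Delta_1 .$$

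Every pair contains a non-top class, so (4) gives $\sum_{j<k}(q_jq_k)^{1-\alpha}\le e^2\epsilon^{1-\alpha}$. By Cauchy–Schwarz,

$$I\ge\frac{\Delta_1^2}{e^2R\,\epsilon^{1-\alpha}} .$$

By (5), the components with $t<s$ have $\mu'$-mass at least $\min\{\kappa,4^{-\beta}\epsilon^{\beta-\alpha}\}$. Using $\Delta_1/R\le\epsilon\le1$, we conclude that

$$\Gamma_M\ge c\min\bigl\{\kappa\Delta_1^2,\;\Delta_1^{1+\beta}\bigr\}.$$

If $\Delta_1\ge C\bigl(1/(\kappa\lambda)+\lambda^{-1/\beta}\bigr)$ for a sufficiently large $C$, then $\lambda\Gamma_M$ absorbs the negative term in (11). Otherwise that term is itself $O(1/(\kappa\lambda)+\lambda^{-1/\beta})$. Since $1/\kappa=3+\log K\le6\log K$, Theorem 5.5 follows.

**The SGD bound.** Logit gradients sum to zero, and $\log q-\log\eta$ differs from $(\Theta-\Theta^*)x$ by a constant vector. The expected inner product of the stochastic gradient with $\Theta_i-\Theta^*$ is therefore $\mathbb E[\Gamma_f+\lambda\Gamma_M]$. The stochastic gradient has norm at most $\sqrt2(W+\lambda)$. Hence

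$$\mathbb E\|\Theta_{i+1}-\Theta^*\|_F^2\le\mathbb E\|\Theta_i-\Theta^*\|_F^2-2\tau\,\mathbb E[\Gamma_f+\lambda\Gamma_M]+2\tau^2(W+\lambda)^2 .$$

Apply Theorem 5.5, sum over $i<n$, and divide by $2\tau n$. ∎
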